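# EXCEPTIONAL INITIAL DIRECTIONS FOR THE CONTINUOUS NEWTON METHOD IN CONVEX MINIMIZATION: A SHARP DIMENSION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the trajectories of $\nabla^2f(u)\dot u+\nabla f(u)=0$, where $f\in C^2(\mathbb R^n)$, $n\ge2$, is convex and coercive, with positive definite Hessian outside its set of minimizers. The direction of the gradient is constant along each nonstationary trajectory. We ask how small a fixed set of directions can be if, for every such $f$, it contains the direction of a trajectory of finite $p$-variation. For each $p>2$ we prove that its least possible Hausdorff dimension is
$$\max\Big\{1,\ \frac{n-1}{p-1}\Big\}.$$
Given any set of smaller dimension, we construct a $C^\infty$ function in this class, with a unique minimizer, for which all the corresponding trajectories have infinite $p$-variation. We also construct a set of exactly the critical dimension for which no function in the class has this property.

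**Key words.** Convex minimization, continuous Newton method, $p$-variation, exceptional set, Hausdorff dimension.

**AMS subject classifications.** 34D05, 90C25, 26A45, 28A78, 52A20

**1. Introduction.** The continuous Newton method for the convex problem
$$(P)\qquad \min\{f(x):x\in\mathbb R^n\}$$
is the differential equation
$$(CN)\qquad \nabla^2f(u(t))\dot u(t)+\nabla f(u(t))=0,\qquad u(0)=u_0.$$
Alvarez and Pérez [1, §3] studied it through the variational characterization
$$(1)\qquad u(t)\in\operatorname{Argmin}\{f(x)-e^{-t}\langle\nabla f(u_0),x\rangle:x\in\mathbb R^n\}.$$
For coercive $f$ they showed that the values decrease to $\min f$ and that all cluster points are minimizers. For strongly convex $f$ they obtained exponential convergence. In that case the speed also decays exponentially, so the trajectory has finite length.

When the Hessian degenerates on the optimal set, a trajectory may fail to converge, as Bolte and Pauwels [4] discovered. However, (1) shows that the tail of a trajectory depends on the starting point only through the *direction* $\nabla f(u_0)/|\nabla f(u_0)|$, up to a shift of time. One may therefore try to improve the general result of [1] by allowing a choice of direction. We determine how much choice is needed.

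We measure the regularity of a trajectory by its $p$-variation. For $p=1$ this is the length. For any $p\geq1$, its finiteness implies convergence and bounds the number of successive displacements of size $\lambda$ by $O(\lambda^{-p})$. Call a set of directions *$p$-universal* if, for every coercive convex $C^2$ function with positive definite Hessian off its optimal set, it contains the direction of a trajectory of finite $p$-variation. Our result is that, for $n\ge2$ and $p>2$,
$$(2)\qquad \min\{\dim_HE:\ E\text{ is }p\text{-universal}\}=s(n,p):=\max\Big\{1,\frac{n-1}{p-1}\Big\}.$$
Thus almost the full dimension of the sphere is needed when $p$ is close to $2$, while a one-dimensional set suffices as soon as $p\ge n$. We do not treat the endpoint $p=2$.

In §2 we fix the setting and discuss earlier work. In §3 we construct the examples which prove the lower bound in (2). In §4 we estimate the mean number of displacements when the direction is drawn from certain Cantor-type measures. These estimates give the upper bound in §5.

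## 2. Preliminaries.

**2.1. Basic assumptions.** Let $n\ge2$ and $d=n-1$, and let $\mathbb S$ be the unit sphere of $\mathbb R^n$. We denote by $\mathcal F_n$ the class of convex coercive functions $f\in C^2(\mathbb R^n)$ whose Hessian is positive definite outside $\operatorname{Argmin}f$.

For a path or a finite sequence $x$, put
$$V_p(x)=\sup_{t_0<\dots<t_N}\sum_i|x(t_{i+1})-x(t_i)|^p.$$
Let $N_\lambda(x)$ be the supremum of the integers $N$ for which there are $t_1<t_1'\le t_2<\dots\le t_N<t_N'$ with $|x(t_i')-x(t_i)|\ge\lambda$. We call the intervals $[t_i,t_i']$ *jumps of size $\lambda$*. We have
$$(3)\qquad \lambda^pN_\lambda(x)\le V_p(x),$$
and, if $x$ takes its values in the unit ball, sorting the increments by size gives
$$(4)\qquad V_p(x)\le4^p\sum_{j\ge1}2^{-jp}N_{2^{-j}}(x).$$

Let $f\in\mathcal F_n$ and $S_\tau=\{f\le\min f+\tau\}$. For $\tau>0$ this set is compact and strictly convex. Hence, for $v\in\mathbb S$, the function $\langle v,\cdot\rangle$ has a unique maximizer $x_v(\tau)$ on $S_\tau$, its *support point*.

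If $u_0\notin\operatorname{Argmin}f$, problem (1) has a solution and $f(u(t))\to\min f$ [1, Propositions 3.1 and 3.3]. Since $\nabla f(u(t))=e^{-t}\nabla f(u_0)\ne0$, the Hessian at $u(t)$ is positive definite. So $u$ is unique, is of class $C^1$ and solves $(CN)$, and $f\circ u$ is strictly decreasing. If $v$ is the direction of $u$, then
$$u(t)=x_v\big(f(u(t))-\min f\big).$$
Every $v\in\mathbb S$ occurs in this way. Up to reparametrization and an arc of finite length, the trajectories of direction $v$ thus coincide with $x_v$ on $(0,1]$. We always consider $x_v$ on this interval.

A set $E\subset\mathbb S$ is *$p$-exceptional* if, for some $f\in\mathcal F_n$, we have $V_p(x_v)=+\infty$ for all $v\in E$. Otherwise it is $p$-universal.

We put $\Omega=[-1,1]^d$ and use the chart $\iota(\xi)=(\xi,1)/|(\xi,1)|$, which is bi-Lipschitz on $\Omega$. Finitely many rotated copies of $\iota(\operatorname{int}\Omega)$ cover $\mathbb S$. All cubes have sides parallel to the axes, and $|A|$ is the Lebesgue measure of a set $A$.

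**2.2. Earlier results.** Steepest descent trajectories of a coercive convex function on $\mathbb R^n$ have finite length (Manselli and Pucci [10]), so that method has no exceptional starting points. For Nesterov's flow, Ryu [14] has given a convergent trajectory of infinite length.

For $(CN)$, the closest result is that of Bolte and Pauwels [4, §5.6]. For each finite $k\geq2$ they construct a planar $C^k$ convex coercive function with a nonconvergent trajectory. This supplies one exceptional direction. We follow their strategy of prescribing sublevel sets, which goes back to de Finetti, Fenchel and Torralba (see the references in [4]).

On the positive side, the average of $x_v(\tau)$ over $v$ is the Steiner point of $S_\tau$. Its path has finite length by a theorem of Bubeck, Klartag, Lee, Li and Sellke [6]. This gives no bound for individual directions.

Our question is modeled on the universal differentiability sets of Lipschitz functions. Preiss [12] showed that these can be null in the plane, and Doré and Maleva [7] that they can be compact and of dimension one. The passage from jump counts to variation is classical for martingales and ergodic averages (Lépingle [9], Bourgain [5]). Random Cantor measures which meet all hyperplanes in a controlled way are studied by Shmerkin and Suomala [15]. We borrow these ideas, but use none of the theorems in this subsection.

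**3. Small sets of directions are exceptional.** In this section, unnamed constants depend only on $n$ and $p$. We first prove the form of the interpolation principle of [4] that we need.

**LEMMA 3.1.** *Let $\sigma_0\ge\sigma_1\ge\cdots$ be support functions on $\mathbb R^n$, of class $C^\infty$ off the origin, with $\sigma_0=D|\cdot|$ and $\sigma_j\to0$. There is $f\in\mathcal F_n\cap C^\infty$ with $\operatorname{Argmin}f=\{0\}$ such that each $\sigma_j+e^{-j}|\cdot|$ is the support function of a sublevel set. For $j=0$ this set is $S_1$.*

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,+\infty)$. For $\theta\in\mathbb R$, the function
$$\Sigma(\theta,v)=e^{-\theta}|v|+\sigma_0(v)+\sum_{j\ge0}\chi(\theta-j)(\sigma_{j+1}-\sigma_j)(v)$$
is the support function of a body $\Gamma_\theta$. For $v\in\mathbb S$ we have $\partial_\theta\Sigma<0$, and $\nabla_v^2\Sigma$ is positive definite on $v^\perp$.

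Each $x\ne0$ lies on the boundary of exactly one $\Gamma_\theta$. The normal there is unique, because $\Gamma_\theta$ has a ball as a Minkowski summand. Thus $(\theta,v)\mapsto\nabla_v\Sigma$ is a bijection from $\mathbb R\times\mathbb S$ onto $\mathbb R^n\setminus\{0\}$. It is a diffeomorphism, since its differential maps $v^\perp$ onto itself and $\langle\partial_\theta\nabla_v\Sigma,v\rangle=\partial_\theta\Sigma\ne0$.

Write the inverse as $(-q(x),v(x))$. Differentiating $\langle x,v(x)\rangle=\Sigma(-q(x),v(x))$ gives $\nabla q=v/|\partial_\theta\Sigma|$. For nonzero $y\perp v$ it follows that
$$\langle\nabla^2q\,y,y\rangle=|\partial_\theta\Sigma|^{-1}\big\langle(\nabla_v^2\Sigma|_{v^\perp})^{-1}y,y\big\rangle>0.$$
By compactness, for each $k\ge1$ there is $a_k\ge2$ such that $\nabla^2q+a_k\nabla q\otimes\nabla q$ is positive definite on $\{-k\le q\le0\}$. The same holds on $\{q\ge0\}$, where $q=\ln(|x|-D)$.

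Put $F_k(y)=\int_{-\infty}^y\chi(z+k)e^{a_kz}dz$, so that $F_k''\ge a_kF_k'\ge0$. The function $f_k=F_k\circ q$ vanishes near $0$ and extends to a smooth convex function on $\mathbb R^n$. Its Hessian is positive definite on $\{q\ge1-k\}$.

Choose $\gamma_k>0$ with $\gamma_k\|f_k\|_{C^k(B(0,k))}\le2^{-k}$. Then $f=\sum\gamma_kf_k$ is smooth, convex and coercive, with $f(0)=0$ and positive definite Hessian off $0$. It is a positive, strictly increasing function of $q$, so the $\Gamma_\theta$ are sublevel sets. Multiplying $f$ by a constant gives $S_1=\Gamma_0$. $\square$

A *chain of size $D$* is a finite sequence $g_1\ge\dots\ge g_N$ of convex $D$-Lipschitz functions on $\mathbb R^d$ with $|g_j(0)|\le D$. It *forces $M$ jumps of size $\lambda$ on $A\subset\Omega$* if, for each $\xi\in A$, every selection $x_j\in\partial g_j(\xi)$ satisfies $N_\lambda((x_j))\ge M$.

**PROPOSITION 3.2.** *For $k\ge1$, let $R_k$ be a rotation and $A_k\subset\Omega$ a compact set. Suppose that a chain of size $D_k$ forces $M_k$ jumps of size $2\lambda_k$ on $A_k$, and that $\sum D_k<+\infty$. Then there is $f\in\mathcal F_n\cap C^\infty$ with a unique minimizer such that*
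$$N_{\lambda_k}(x_v)\ge M_k\qquad\text{for all }k\text{ and all }v\in R_k\iota(A_k).$$

*Proof.* With a chain of size $D$ associate the decreasing compact convex sets
$$T_j=\{(x,y)\in\mathbb R^d\times\mathbb R:\ y\ge-(1+2\sqrt d)D,\ \ \langle x,\cdot\rangle+y\le g_j\}.$$
Their diameters are at most $CD$. For $\xi\in\Omega$, the support points of $T_j$ in the direction $\iota(\xi)$ are the points $(x,g_j(\xi)-\langle x,\xi\rangle)$ with $x\in\partial g_j(\xi)$.

Rotate the sets of the $k$-th chain by $R_k$, and translate them together so that all contain $0$. Replace each of their support functions $\sigma$ by $\int_{SO(n)}\sigma(R\,\cdot)\phi_k(R)dR$, where $\phi_k$ is a smooth probability density. The resulting support functions $\sigma_{k,j}$ are smooth off $0$, decrease with $j$, and lie between $0$ and $CD_k|\cdot|$.

If $\phi_k$ is supported close enough to the identity, then $(\nabla\sigma_{k,j}(v))_j$ has at least $M_k$ jumps of size $\lambda_k$ for every $v\in R_k\iota(A_k)$. Otherwise, shrinking the support and passing to a subsequence would give a limit direction in this compact set, and a selection of support points of the original sets, with fewer than $M_k$ jumps of size $2\lambda_k$.

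List the functions $\sigma_{k,j}+C(\sum_{i>k}D_i)|\cdot|$ in lexicographic order, preceded by $C(\sum_iD_i)|\cdot|$. Lemma 3.1 applies to the resulting sequence $(\sigma_j)$, and $x_v$ passes in order through the points $\nabla\sigma_j(v)+e^{-j}v$. For $i<j$ we have
$$\langle\nabla\sigma_i(v)-\nabla\sigma_j(v),v\rangle=\sigma_i(v)-\sigma_j(v)\ge0,$$
so the terms $e^{-j}v$ can only increase the distances between these points. $\square$

We need two kinds of chains. The first acts near many points at the same time.

**LEMMA 3.3.** *Let $A\subset\Omega$ be covered by $N$ closed balls of radius $r\le1$, and let $0<\lambda\le N^{-1/d}/2$. Some chain of size $C$ forces $1/(r\lambda)$ jumps of size $\lambda/(2d)$ on $A$.*

*Proof.* We may assume that the centers $\xi_1,\dots,\xi_N$ are distinct. By the Minkowski-type theorem for power diagrams [2], there are numbers $b_i$ such that, with $\psi(x)=\max_i(\langle x,\xi_i\rangle-b_i)$, all the cells
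$$P_i=\{x\in[0,1]^d:\psi(x)=\langle x,\xi_i\rangle-b_i\}$$
have volume $1/N$. In particular $\operatorname{diam}P_i\ge2\lambda$.

Let $\delta=\lambda/(2d)$, and consider the $8d^2$ closed sets
$$Z=\{x:\ x_k\in[a\delta,(a+1)\delta]+4\lambda\mathbb Z\},\qquad1\le k\le d,\quad a=0,\dots,8d-1.$$
Define
$$g(\xi)=\max_{x\in[0,1]^d}\{\langle x,\xi\rangle-\psi(x)\},\qquad g_Z(\xi)=\max_{x\in[0,1]^d}\{\langle x,\xi\rangle-\psi(x)+2r\lambda\mathbf 1_Z(x)\},$$
adding a constant to $\psi$ so that $g(0)=0$. Let $\mathcal L$ be the list of all translates of these functions by the vectors $\pm r\lambda e_k$. It has bounded length. Its members are convex, $\sqrt d$-Lipschitz, and uniformly within $C_0r\lambda$ of $g$.

Fix $\xi$ with $|\xi-\xi_i|\le r$, and let $x^0$ maximize the concave function $\Psi=\langle\cdot,\xi\rangle-\psi$ on $[0,1]^d$. Choose $x^1\in P_i$ with $|x^1-x^0|\ge\lambda$. Since $x^1$ maximizes $\langle\cdot,\xi_i\rangle-\psi$, we have $\Psi(x^1)\ge\Psi(x^0)-r|x^1-x^0|$. By concavity, the point $x^2\in[x^0,x^1]$ at distance $\lambda$ from $x^0$ satisfies
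$$\Psi(x^2)\ge\Psi(x^0)-r\lambda.$$

Choose $k$ with $2\delta\le|x_k^2-x_k^0|\le\lambda$, and a set $Z$ of index $k$ containing $x^2$. The maximum defining $g_Z(\xi)$ exceeds $\Psi(x^0)$, so it is attained at some $x^3\in Z$. Then
$$x^0\in\partial g(\xi),\qquad x^3\in\partial g_Z(\xi),\qquad|x_k^3-x_k^0|\ge\delta.$$
Suppose that $x_k^3>x_k^0$; the other case is symmetric. By monotonicity, all subgradients of $g_Z$ at $\xi+r\lambda e_k$ have $k$-th coordinate at least $x_k^3$. All those of $g$ at $\xi-r\lambda e_k$ have $k$-th coordinate at most $x_k^0$. So two members of $\mathcal L$ have subdifferentials at $\xi$ which are at least $\delta$ apart.

Repeat the list $\lceil1/(r\lambda)\rceil$ times, and subtract $2C_0r\lambda j$ from the $j$-th term. The sequence becomes nonincreasing and has bounded size. Each repetition forces a jump. $\square$

The second kind of chain visits the parts of a set one after another.

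**LEMMA 3.4.** *Let $Y\subset[-1,1]$ be a finite union of closed intervals with $|Y|\le1/M$, where $M$ is a positive integer. Some chain of size $10$ forces $M$ jumps of size $2$ on $\{\xi\in\Omega:\xi_1\in Y\}$.*

*Proof.* Cover $Y$ by the interiors of finitely many disjoint intervals $[a_i,b_i]\subset[-2,2]$ of total length at most $2/M$. Take these from left to right, and list the pair $a_i,b_i$ $M$ times for each. The resulting sequence $(y_j)$ has total variation at most $8$. The chain
$$g_j(\xi)=|\xi_1-y_j|-\sum_{i<j}|y_{i+1}-y_i|$$
has the required property. $\square$

**THEOREM 3.5.** *Let $n\ge2$, $p>1$, and let $E\subset\mathbb S$ satisfy $\dim_HE<s(n,p)$. There is $f\in\mathcal F_n\cap C^\infty$, with a unique minimizer, such that every Newton trajectory with direction in $E$ has infinite $p$-variation. If $\mathcal H^1(E)=0$, there is such a function which works for all finite $p\ge1$ at once.*

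*Proof.* Chains belonging to finitely many charts can be merged in Proposition 3.2. We may therefore work in one chart and regard $E$ as a subset of $\Omega$.

Suppose first that $\dim_HE<s<d/(p-1)$. For each $i\ge1$, cover $E$ by balls with dyadic radii whose $s$-th powers sum to at most $2^{-i}$. Among all these balls, at most $2^{ks}$ have radius $2^{-k}$. Let $A_k$ be the part of $\Omega$ covered by their closures. Each point of $E$ belongs to infinitely many $A_k$.

Apply Lemma 3.3 to $A_k$ with $r=2^{-k}$ and $\lambda=2^{-ks/d}/2$, and multiply the chain by $k^{-2}$. Proposition 3.2 and (3) give $f$ such that
$$V_p(x_v)\ge c\,k^{-2p}\,2^{k(1-s(p-1)/d)}\qquad\text{for }v\in\iota(A_k).$$
The right-hand side tends to infinity.

In the remaining case $\dim_HE<1$, so it suffices to prove the last assertion. If $\mathcal H^1(E)=0$, the projection of $E$ on the first axis is null. It is covered infinitely often by a sequence of closed subintervals of $[-1,1]$ with summable lengths. After discarding finitely many, group these into consecutive finite blocks whose unions $Y_k$ satisfy $|Y_k|\le2^{-k}$.

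Use Lemma 3.4 with $M=2^k$, and again multiply the chain by $k^{-2}$. We obtain a single $f$ with $V_p(x_{\iota(\xi)})\ge2^kk^{-2p}$ for every $p\geq1$ whenever $\xi_1\in Y_k$. This proves the assertion. $\square$

REMARK. For $1<p<2$ the theorem applies to the whole sphere, so no $p$-universal set exists.

**4. Jump estimates for Cantor-type measures.** A family $h=(h_t)_{t\in I}$, indexed by a compact interval, is *admissible* if

(a) each $h_t$ is a convex, differentiable, $1$-Lipschitz function on $\mathbb R^d$;

(b) $t\mapsto h_t(\xi)$ is continuous and nondecreasing for each $\xi$;

(c) $h_t(0)$ increases by at most $1$ over $I$.

The increase at $\xi$ is then at most $1+2|\xi|$, and $\nabla h_t(\xi)$ is jointly continuous [13, Theorem 24.5]. We write $N^h_\lambda(\xi)$ for the number of jumps of size $\lambda$ of $t\mapsto\nabla h_t(\xi)$.

Fix an integer $K\ge0$. Throughout this section, **constants depend only on $d$ and $K$**. In particular they do not depend on the family $h$ or on the integer $m\ge2$ below. The counting functions that we integrate are Borel, since their superlevel sets are $\sigma$-compact.

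**4.1. The measures.** Divide $[0,1]^d$ into $m^d$ cubes of side $1/m$, and put $J=\lceil m\ln m\rceil$.

**LEMMA 4.1.** *There is a list of $J$ of these cubes, repetitions allowed, such that every slab of width $1/m$, and every cube of side $m^{-1/d}$, meets at most $CJ/m$ members of the list.*

*Proof.* Enlarge the slabs and cubes by a constant factor and round their parameters to precision $1/m$. This gives at most $m^{C}$ test sets, each meeting $[0,1]^d$ in volume at most $C/m$, such that all the small cubes meeting a given slab or cube lie in one test set.

Choose the $J$ cubes independently and uniformly. The number lying in a given test set is binomial, with mean at most $CJ/m$. For $C'\ge e^2C$, it exceeds $C'J/m$ with probability at most $(eC/C')^{C'J/m}\le m^{-C'}$. A union bound concludes the proof. $\square$

We call these cubes the *children* of $[0,1]^d$, and define the children of any cube by homothety. Let $\nu_0$ be Lebesgue measure on $[0,1]^d$. Let $\nu_{k+1}$ be the average of the $J$ homothetic copies of $\nu_k$ carried by the children.

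A *periodic copy of $\nu_K$ with period $\ell$* is obtained by placing a copy of $\nu_K$, with mass $\ell^d$, on each cell of a cubic grid of side $\ell$.

**4.2. Jumps of a fixed size.** Write $\xi=(\xi_1,\xi')$; when $d=1$ the variable $\xi'$ is absent. Given functions $\alpha_t(\xi')$ and $\beta_t(\xi')$, put
$$w_t=\alpha_t+\beta_t,\qquad Z(\xi)=\#\{t\in I:\ \xi_1=\alpha_t(\xi')-\beta_t(\xi')\}.$$
Thus $Z$ counts the passages of a moving graph through $\xi$. We first consider nearly flat graphs.

**LEMMA 4.2.** *Let $Q=Q_1\times Q'$ be a cube of side $\delta$ carrying a copy $\nu$ of $\nu_k$ of mass one, with $k\le K$. Let $\alpha,\beta$ be continuous on $I\times Q'$ and nondecreasing in $t$. Suppose that $\alpha_t-\langle a,\cdot\rangle$ and $\beta_t-\langle b,\cdot\rangle$ are $(1/m)$-Lipschitz, for vectors $a,b$ independent of $t$. If $w$ increases by at most $T\delta$ at the center of $Q'$, with $T\ge1$, then $\int Z\,d\nu\le CT$.*

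*Proof.* Each difference $w_{t'}-w_t$ is $(4/m)$-Lipschitz. So the increase of $w$ at any point of $Q'$ exceeds the increase at the center by at most $C\delta/m$.

For $k=0$ we use Banach's indicatrix theorem [3]: the integral of the number of preimages under a continuous real function on a compact interval equals its total variation. For each $\xi'$ it gives $\int Z(\xi_1,\xi')d\xi_1\le CT\delta$, as required.

For $k\ge1$, cut $I$ into at most $2Tm$ intervals on each of which $w$ increases by at most $\delta/m$ at the center. On such an interval, $w$ increases by at most $C\delta/m$ everywhere. Hence the graph of $\alpha_t-\beta_t$ stays in one slab of width $C\delta/m$. By Lemma 4.1 it meets children of total mass at most $C/m$. The induction hypothesis applies to each of these with $T$ replaced by a constant. Summing over the intervals gives $2Tm\cdot C/m$. $\square$

Convexity will now provide this flatness outside a small proportion of the cells.

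**PROPOSITION 4.3.** *Fix $c\in(0,1]$. If $h$ is admissible and $\nu$ is a periodic copy of $\nu_K$ with period $\ell\le1$, then*
$$\int_\Omega N^h_c\,d\nu\le C\big(1+m^{2d}\sqrt\ell\big),$$
*where $C$ may also depend on $c$.*

*Proof. Step 1: reduction to a moving graph.* Put $\delta=c/(2\sqrt d)$. In each jump of size $c$, some coordinate of the gradient passes across an interval $[a,a+\delta]\subset[-1,1]$ with $a\in\delta\mathbb Z$. There are boundedly many choices, so we fix $a$ and consider the first coordinate. (Lemma 4.2 holds equally for the other coordinates.) Define
$$\alpha_t(\xi')=\frac1\delta\min_{|y|\le1}\{h_t(y,\xi')-ay\},\qquad\beta_t(\xi')=\frac1\delta\min_{|y|\le1}\{h_t(y,\xi')-(a+\delta)y\}.$$
These functions are convex and $C$-Lipschitz. They are continuous and nondecreasing in $t$, with bounded total increase on bounded sets.

Let $\xi\in\Omega$. If $\partial_1h_t(\xi)\le a$, the first minimum is attained at some $y\ge\xi_1$. Inserting this $y$ in the second gives $\alpha_t-\beta_t\ge\xi_1$. Symmetrically, $\partial_1h_t(\xi)\ge a+\delta$ implies $\alpha_t-\beta_t\le\xi_1$. Each jump under consideration therefore contains a time counted by $Z(\xi)$. A time belongs to at most two jumps, so it suffices to estimate $\int_\Omega Z\,d\nu$.

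*Step 2: decomposition into nearly flat graphs.* At most $C\ell^{1-d}$ columns of the grid meet $\Omega$. Consider one of them, with base $Q'$ centered at $\zeta$. Cut $I$ into at most $C/\ell$ consecutive intervals $I_j$ on each of which $w_t(\zeta)$ increases by exactly $\ell$, allowing a smaller increase on the last one. During $I_j$, both $\alpha$ and $\beta$ increase by at most $C\ell$ throughout $Q'$, and the graph meets at most $C$ cells of the column.

Let $\omega_j(\zeta)\le C$ be the sum of the diameters of the two sets
$$\bigcup_{t\in I_j}\partial\alpha_t(Q'),\qquad\bigcup_{t\in I_j}\partial\beta_t(Q').$$
Cover each of them by at most $C(1+m\omega_j(\zeta))^{d-1}$ closed balls of radius $1/m$. For such a ball $P$, set
$$\alpha_t^P(\xi')=\max_{x\in P}\ \min_{y\in Q'}\{\alpha_t(y)+\langle x,\xi'-y\rangle\},$$
and define $\beta_t^{P}$ likewise. On $Q'$ we have $\alpha_t^P=\alpha_t$ wherever $\partial\alpha_t$ meets $P$, and similarly for $\beta$. Thus every passage during $I_j$ is a passage of one of the graphs $\alpha^P-\beta^{P'}$.

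Each pair $(\alpha^P,\beta^{P'})$ satisfies the hypotheses of Lemma 4.2 on $I_j$ with $T\le C$, the two vectors being the centers of the balls. Consequently
$$(5)\qquad\int_\Omega Z\,d\nu\le C\ell^d\sum_{\zeta,j}(1+m\omega_j(\zeta))^{2d-2}\le C+Cm^{2d}\ell^d\sum_{\zeta,j}\omega_j(\zeta).$$
If $d=1$, then $\omega_j=0$ and the proof is complete.

*Step 3: the mean oscillation is small.* Let $r\in[\sqrt\ell,2\sqrt\ell]$ be an integer multiple of $\ell$. For $2\le i\le d$ put
$$D_t^i(\zeta)=w_t(\zeta+re_i)+w_t(\zeta-re_i)-2w_t(\zeta)\ge0.$$
Let $t\in I_j$, $t'\in I_{j+1}$ and $x\in\partial\alpha_t(Q')$. Then
$$\alpha_{t'}(\zeta\pm re_i)\ge\alpha_t(\zeta\pm re_i)\ge\alpha_{t'}(\zeta)\pm rx_i-C\ell.$$
These two inequalities confine $x_i$ to an interval which does not depend on $t$ or $x$. Together with the same inequalities for $\beta$, they give
$$\omega_j(\zeta)\le\frac Cr\Big(\ell+\sum_iD_{t'}^i(\zeta)\Big)\qquad\text{for all }t'\in I_{j+1}.$$
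Integrate over $I_{j+1}$ against the Stieltjes measure $dw_{t'}(\zeta)$ and sum over $j$, using $\omega_j\le C$ for the last two indices. This yields
$$(6)\qquad\ell\sum_j\omega_j(\zeta)\le C\ell+\frac Cr\Big(\ell+\sum_i\int_ID_t^i(\zeta)\,dw_t(\zeta)\Big).$$

Fix $i$. The centers $\zeta$ split into at most $Cr\ell^{1-d}$ progressions $\zeta_1,\dots,\zeta_N$ with step $re_i$ and $N\le C/r$. Extend such a progression by one term at each end, and write $y_k=w_t(\zeta_k)$ and $\Delta_k=y_{k+1}-y_k=O(r)$. Summation by parts gives
$$\sum_{k=1}^N(\Delta_k-\Delta_{k-1})\,dy_k=\Delta_N\,dy_N-\Delta_0\,dy_1-\frac12\sum_{k=1}^{N-1}d(\Delta_k^2).$$
The integral of the right-hand side over $I$ is $O(r+Nr^2)=O(r)$. Hence
$$\sum_\zeta\int_ID_t^i(\zeta)\,dw_t(\zeta)\le Cr^2\ell^{1-d}.$$
Now (6) gives $\ell^d\sum_{\zeta,j}\omega_j(\zeta)\le C\sqrt\ell$, and we conclude by (5). $\square$

**4.3. Localization and scaling.** The next result turns small jumps into larger jumps of rescaled families. It rests on Minty's parametrization of a monotone graph [11] and on Glaeser's inequality for nonnegative functions [8].

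**PROPOSITION 4.4.** *There are constants $b\ge1\ge c>0$, depending only on $d$, with the following property. Let $h$ be admissible and $0<\lambda\le\Lambda\le r\le1$. There are at most $C\Lambda^{-d-1}r^{-1}$ points $\xi_i$ and admissible families $g^i$ such that, for all $\xi\in\Omega$,*
$$(7)\qquad N^h_\lambda(\xi)\le\frac C{\Lambda r}+\sum_i\big(\mathbf 1_\Omega N^{g^i}_{c\lambda/\Lambda}\big)\Big(\frac{\xi-\xi_i}{br}\Big).$$

*Proof.* Put $\kappa=\Lambda/r$ and consider the Moreau envelopes
$$H_t(z)=\min_y\Big\{h_t(y)+\frac\kappa2|z-y|^2\Big\}.$$
They are continuous and nondecreasing in $t$, and their gradients are $\kappa$-Lipschitz. The minimizer is $\pi_t(z)=z-\nabla H_t(z)/\kappa$, and $\nabla h_t(\pi_t(z))=\nabla H_t(z)$.

For $t\le t'$, the function $H_{t'}-H_t$ is nonnegative and has a $2\kappa$-Lipschitz gradient. Evaluating it after a gradient step with step size $1/(2\kappa)$ gives
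$$(8)\qquad|\nabla H_{t'}-\nabla H_t|^2\le4\kappa(H_{t'}-H_t).$$

Fix $\xi\in\Omega$ and a sequence of jumps of size $\lambda$ of $X_t=\nabla h_t(\xi)$. By continuity we may shorten each jump $[t,t']$ so that $|X_{t'}-X_t|=\lambda$. Discard the jumps with $h_{t'}(\xi)-h_t(\xi)>\Lambda r$. There are at most $C/(\Lambda r)$ of them.

To each remaining jump assign a point $z\in r\mathbb Z^d$ nearest to $z_*=\xi+X_t/\kappa$. Since $|z|\le C/\kappa$, this point lies in a fixed set with at most $C\Lambda^{-d}$ elements. Since $\pi_t(z_*)=\xi$, we have
$$(9)\qquad|\nabla H_t(z)-X_t|\le C\Lambda,\qquad|\pi_t(z)-\xi|\le Cr.$$
Bounding $h_t$ below by its tangent plane at $\xi$ gives
$$H_t(z)\ge h_t(\xi)+\tfrac\kappa2|z-\xi|^2-\tfrac\kappa2|z-z_*|^2.$$
Therefore, for all $\theta\ge t$,
$$H_\theta(z)-H_t(z)\le h_\theta(\xi)-h_t(\xi)+C\Lambda r.$$
So $H(z)$ increases by at most $C_1\Lambda r$ during the jump, and $H_t(z)$ is within $C$ of $H_{\max I}(z)$.

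For each $z$, cover this range of values by $C/(\Lambda r)$ overlapping closed intervals of length $2C_1\Lambda r$, so that every subinterval of length $C_1\Lambda r$ lies in one of them. Take their preimages $I'$ under $\theta\mapsto H_\theta(z)$. We obtain at most $C\Lambda^{-d-1}r^{-1}$ pairs $(z,I')$, independent of $\xi$. Each remaining jump can be assigned to a pair with $[t,t']\subset I'$.

Fix a pair. For $\theta\in I'$ write $x_\theta=\nabla H_\theta(z)$ and $y_\theta=\pi_\theta(z)$, and let $\bar x,\bar y$ be their values at $\min I'$. By (8) and (9) there is $b\geq1$ such that
$$|x_\theta-\bar x|\le b\Lambda,\qquad|y_\theta-\bar y|\le br\qquad(\theta\in I'),$$
and every jump assigned to the pair satisfies
$$|\xi-\bar y|\le br,\qquad|X_t-\bar x|\le b\Lambda,\qquad|X_{t'}-\bar x|\le b\Lambda.$$
For $\theta\in I'$ define
$$g_\theta(\eta)=\min_y\{h_\theta(y)-\langle\bar x,y\rangle+2b\Lambda|\eta-y|\}.$$
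The tangent plane of $h_\theta$ at $y_\theta$ shows that the minimized function is coercive, uniformly in $\theta$. So the minimum is attained and depends continuously on $\theta$. The function $g_\theta$ is convex, $2b\Lambda$-Lipschitz and nondecreasing in $\theta$. It is differentiable, since any subgradient equals $\nabla h_\theta(y)-\bar x$ at a minimizing $y$.

Wherever $|\nabla h_\theta-\bar x|\le2b\Lambda$, the functions $g_\theta$ and $h_\theta-\langle\bar x,\cdot\rangle$ have the same value and the same gradient. In particular, the assigned jumps are jumps of $\nabla g_\theta(\xi)$. Moreover,
$$g_\theta(y_\theta)=H_\theta(z)-\frac{|x_\theta-\bar x|^2}{2\kappa}+\frac{|\bar x|^2}{2\kappa}-\langle\bar x,z\rangle,$$
so $g_\theta(\bar y)$ increases by at most $C\Lambda r$ over $I'$. For a large constant $C_2$, the family $\eta\mapsto g_\theta(\bar y+br\eta)/(C_2\Lambda r)$ is therefore admissible. These families and the points $\bar y$ give (7), with $c=b/C_2$. $\square$

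Lebesgue measure is a periodic copy of $\nu_0$, for which we may take $m=2$. Integrating (7) with $\Lambda=r=\lambda$ and using Proposition 4.3, we obtain
$$(10)\qquad\int_\Omega N^h_\lambda\,d\xi\le C\lambda^{-2}\qquad(0<\lambda\le1).$$

We now come to the main estimate. Given an integer $L\ge8d$, put
$$\ell=m^{-L},\qquad\rho=m^{-L-K},\qquad s=\frac{Ld+K}{L+K},$$
and let $\mu_m$ be the periodic copy of $\nu_K$ on the grid $\ell\mathbb Z^d$. This measure is absolutely continuous. In $\Omega$ it is carried by at most
$$(11)\qquad2^d\ell^{-d}J^K\le C\rho^{-s}(\ln m)^K$$
cubes of side $\rho$.

**THEOREM 4.5.** *For every admissible family $h$, every $m\ge2$ and every $\lambda\in(0,1]$,*
$$\int_\Omega N^h_\lambda\,d\mu_m\le C\lambda^{-1-d/s-4d/L}.$$

*Proof.* Put $q=1+d/s\in[2,d+1]$ and $\lambda_*=\ell m^{-K/d}$. A direct computation gives
$$(12)\qquad\lambda_*^{\,d+1-q}=\ell^{d-1},\qquad\lambda_*^{\,2-q}=m^{K(1-1/d)}.$$

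*The case $\lambda\ge\lambda_*$.* Integrate (7) with $\Lambda=\lambda$ and $r=\max\{\lambda,\ell\}$. Each change of variables transforms $\mu_m$ into $(br)^d$ times a periodic copy of $\nu_K$ with period $\ell/(br)$. Proposition 4.3 gives
$$\int_\Omega N^h_\lambda\,d\mu_m\le Cr^{d-1}\lambda^{-d-1}\big(1+m^{2d}\sqrt{\ell/r}\big).$$
We have $r^{d-1}\lambda^{-d-1}\le\lambda^{-q}$. This follows from $q\ge2$ if $r=\lambda$, and from (12) if $r=\ell$. For the last factor, if $\lambda\ge\sqrt\ell$ then $m^{2d}\sqrt{\ell/r}\le m^{2d-L/4}\le1$. If $\lambda<\sqrt\ell$ then $m^{2d}\le\lambda^{-4d/L}$. This settles the first case.

*The case $\lambda<\lambda_*$.* We show by induction on $k\le K$ that, for all admissible $h$,
$$(13)\qquad\int N^h_\lambda\,d\nu_k\le Cm^{k(1-1/d)}\lambda^{-2}\qquad(0<\lambda\le m^{-k/d}).$$
For $k=0$ this follows from (10).

Observe that (13) implies the same bound, multiplied by $C/\epsilon$, for a copy of $\nu_k$ of mass one on a cube $a+\epsilon[0,1]^d$ meeting $\Omega$, with $\epsilon\le1$. Indeed, cutting the time interval splits $\epsilon^{-1}h_t(a+\epsilon\,\cdot)$ into $C/\epsilon$ admissible families, and each cut destroys at most one jump.

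Assume (13) for $k$, let $\lambda\le m^{-(k+1)/d}$, and integrate (7) against $\nu_{k+1}$ with $\Lambda=r=m^{-1/d}$. The sum has at most $Cmr^{-2}$ terms. By Lemma 4.1, each term involves children of total mass at most $C/m$. After rescaling, these children have side $\epsilon=1/(brm)$, and the jump size is $c\lambda/r\le m^{-k/d}$. Hence
$$\int N^h_\lambda\,d\nu_{k+1}\le\frac C{r^2}+C\,\frac m{r^2}\cdot\frac1m\cdot rm\cdot m^{k(1-1/d)}\frac{r^2}{\lambda^2}\le Cm^{(k+1)(1-1/d)}\lambda^{-2}.$$
This proves (13).

Finally, let $\lambda<\lambda_*$ and integrate (7) against $\mu_m$ with $\Lambda=r=\ell$. The sum has at most $C\ell^{-d-2}$ terms. Each involves boundedly many cells, of mass $\ell^d$ and rescaled side $1/b$. As $c\lambda/\ell\le m^{-K/d}$, we obtain from (13) and (12)
$$\int_\Omega N^h_\lambda\,d\mu_m\le Cm^{K(1-1/d)}\lambda^{-2}\le C\lambda^{-q}.\qquad\square$$

**5. Universal sets of the critical dimension.** The bound in Theorem 4.5 is uniform in $m$. This allows us to pass from the measures $\mu_m$ to a set of small dimension by a category argument.

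**THEOREM 5.1.** *Let $n\ge2$ and $p>2$. There is a $G_\delta$ set $E\subset\mathbb S$ with $\dim_HE=s(n,p)$ such that, for every $f\in\mathcal F_n$, the directions in $E$ whose Newton trajectories have finite $p$-variation are dense in $\mathbb S$. In particular, (2) holds.*

*Proof. Step 1: the set.* Choose a sequence of pairs $(K,L)$ with $L\ge8d$ such that the numbers $s=(Ld+K)/(L+K)$ tend to $s(n,p)$ and, for each pair,
$$q':=1+d/s+4d/L<p.$$
If $d\ge2$, this is possible because every rational $s\in(s(n,p),d)$ satisfies $1+d/s<p$ and is represented by pairs with $L$ arbitrarily large. If $d=1$, then $s=1$ and any large $L$ will do.

For each pair, let $U_m^{K,L}$ be the union of the interiors of the cubes of side $\rho$ which carry $\mu_m$ in $\Omega$. Put
$$E_0=\bigcap_{(K,L)}\ \bigcap_{i_0\geq1}\ \bigcup_{i\ge i_0}U^{K,L}_{2^i}.$$
By (11), for each pair and each $s'>s$, the $s'$-th powers of the sides of all these cubes have a finite sum over $m=2^i$. Thus $\dim_HE_0\le s(n,p)$.

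Take finitely many rotations whose images of $\iota(\operatorname{int}\Omega)$ cover $\mathbb S$, and let $E$ be the union of their images of $\iota(E_0)$. It is a $G_\delta$ set. Since $\mathcal F_n$ is invariant under rotations, it suffices to prove the density assertion in one chart.

*Step 2: a closed set of good directions.* Let $f\in\mathcal F_n$, and let $W_0\subset\operatorname{int}\Omega$ be open and nonempty. For a large constant $C_f$, the functions
$$h_t(\xi)=C_f^{-1}\max_{x\in S_t}\langle x,(\xi,1)\rangle,\qquad0\le t\le1,$$
form an admissible family on each interval $[t_0,1]$ with $t_0>0$. Indeed, differentiability follows from the strict convexity of $S_t$, and continuity at $t>0$ from concavity in $t$ on $[0,+\infty)$. Continuity also holds at $t=0$, because $S_0=\bigcap_{t>0}S_t$. For $t>0$ we have
$$(14)\qquad x_{\iota(\xi)}(t)=C_f\big(\nabla h_t(\xi),\ h_t(\xi)-\langle\nabla h_t(\xi),\xi\rangle\big).$$

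Let $R$ be the set of points of $\operatorname{int}\Omega$ where $h_0$ is differentiable. It has full measure, and $\nabla h_t(\xi)$ is continuous on $[0,1]\times R$ [13, Theorems 25.5 and 24.5].

For $\xi\in R$, let $n_j(\xi)$ be the number of jumps of size $2^{-j}$ of $t\mapsto\nabla h_t(\xi)$ on $[0,1]$. Passing to the limit in the endpoints of the jumps shows that $n_j$ is upper semicontinuous on $R$. At most one jump starts at $0$. Hence (10), Theorem 4.5 and monotone convergence as $t_0\to0$ give
$$(15)\qquad\int_Rn_j\,d\xi\le C4^j,\qquad\int_Rn_j\,d\mu_m\le C2^{jq'}.$$
In the second inequality $C$ and $q'$ depend on the pair $(K,L)$, but not on $m$.

By the first inequality and Markov's inequality, for $M$ large the set
$$G=\{\xi\in R\cap W_0:\ n_j(\xi)\le M2^{jp}j^{-2}\text{ for all }j\ge1\}$$
has positive measure. Let $F$ be the support, relative to $W_0$, of Lebesgue measure restricted to $G$. It is nonempty and locally compact.

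By (4), the $p$-variation of $t\mapsto\nabla h_t(\xi)$ on $(0,1]$ is bounded on $G$. This variation is lower semicontinuous in $\xi$, being a supremum of continuous functions. So it is bounded on $F$. Since $h_t(\xi)$ is bounded and monotone in $t$, formula (14) gives
$$V_p(x_{\iota(\xi)})<+\infty\qquad\text{for all }\xi\in F.$$

*Step 3: $F$ meets $E_0$.* Fix a pair $(K,L)$ and an open set $W\subset W_0$ meeting $F$, so that $a=|G\cap W|>0$. By (15) and $q'<p$, there is $j_0$ such that, for every $m$,
$$\mu_m\{\xi\in R:\ n_j(\xi)>M2^{jp}j^{-2}\text{ for some }j>j_0\}<a/2.$$
By upper semicontinuity there is an open set $O$, with $G\cap W\subset O\subset W$, such that the inequalities defining $G$ hold on $O\cap R$ for all $j\le j_0$.

The measure $\mu_m$ gives each cell of side $m^{-L}$ its Lebesgue measure. Therefore $\liminf_m\mu_m(O)\ge|O|\ge a$. Since $\mu_m$ is absolutely continuous, it follows that $\mu_m(G\cap W)>0$ for all large $m$, and then that
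$$|G\cap W\cap U_m^{K,L}|>0.$$
In particular, $F\cap W$ meets $U_m^{K,L}$ for all large $m$.

Each of the countably many open sets $\bigcup_{i\ge i_0}U_{2^i}^{K,L}$ is thus dense in $F$. Baire's theorem gives a point of $F\cap E_0\subset W_0$, which proves the density assertion.

Hence $E$ is $p$-universal. By Theorem 3.5, every $p$-universal set has dimension at least $s(n,p)$. This gives $\dim_HE=s(n,p)$ and proves (2). $\square$

**COROLLARY 5.2.** *Let $p>2$. For $n=2$, a set of directions is $p$-exceptional if and only if it has measure zero. For every $n\ge3$, there are sets of directions of measure zero which are not $p$-exceptional.*

*Proof.* By (4), (14) and the first inequality in (15), every $p$-exceptional set is null. For $n=2$ the converse is the last assertion of Theorem 3.5. For $n\ge3$ we have $s(n,p)<n-1$, so the set of Theorem 5.1 is null. $\square$

REMARK. Dimension decides whether *all* sets of a given dimension are exceptional, but a large set may still be exceptional. If $Y\subset[-1,1]$ is null and has dimension one, then $\iota(Y\times[-1,1]^{d-1})$ has full dimension. The proof of Theorem 3.5 shows that it is $p$-exceptional for every finite $p$.

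## REFERENCES

[1] Alvarez F, Pérez JM (1998) A dynamical system associated with Newton's method for parametric approximations of convex minimization problems. *Appl. Math. Optim.* 38 : 193-217.

[2] Aurenhammer F, Hoffmann F, Aronov B (1998) Minkowski-type theorems and least-squares clustering. *Algorithmica* 20 : 61-76.

[3] Banach S (1925) Sur les lignes rectifiables et les surfaces dont l'aire est finie. *Fund. Math.* 7 : 225-236.

[4] Bolte J, Pauwels E (2022) Curiosities and counterexamples in smooth convex optimization. *Math. Programming* 195 : 553-603. Section numbers refer to arXiv:2001.07999.

[5] Bourgain J (1989) Pointwise ergodic theorems for arithmetic sets. *Publ. Math. IHÉS* 69 : 5-45.

[6] Bubeck S, Klartag B, Lee YT, Li Y, Sellke M (2020) Chasing nested convex bodies nearly optimally. *Proc. ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1811.00999.

[7] Doré M, Maleva O (2012) A compact universal differentiability set with Hausdorff dimension one. *Israel J. Math.* 191 : 889-900.

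[8] Glaeser G (1963) Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13 : 203-210.

[9] Lépingle D (1976) La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete* 36 : 295-316.

[10] Manselli P, Pucci C (1991) Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38 : 211-227.

[11] Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29 : 341-346.

[12] Preiss D (1990) Differentiability of Lipschitz functions on Banach spaces. *J. Functional Analysis* 91 : 312-345.

[13] Rockafellar RT (1970) *Convex Analysis*. Princeton University Press, Princeton, N.J.

[14] Ryu EK (2026) Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651.

[15] Shmerkin P, Suomala V (2018) Spatially independent martingales, intersections, and applications. *Mem. Amer. Math. Soc.* 251, No. 1195.
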